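\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Sharp Existence Result for Approximate Equilibria of Stackelberg Games with Many Leaders and Aggregative Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the followers in a multi-leader multi-follower game have several equilibria, the leaders' costs may be discontinuous and even mixed approximate equilibria may fail to exist. The usual remedies restrict the objectives, for instance through a quasi-potential, or restrict the discontinuities. We show that the presence of many leaders is itself a remedy. Suppose that strategy sets are convex and compact, objectives are continuous, and the followers' equilibria depend on a linear aggregate of the leaders' decisions through a nonempty-valued map with compact graph. Let $\Delta$ bound the gap between a leader's pessimistic and optimistic cost. If all $N$ leaders can move the aggregate in the same directions, then a mixed $(\Delta/N+\eps)$-equilibrium exists for every $\eps>0$. Each leader may be optimistic, pessimistic, or follow a given tie-breaking rule. When the directions differ, a system of cut inequalities gives regrets that can be guaranteed. These inequalities are exact, over all games and tie-breaking rules with a given pattern of linear dependence, if that pattern is a matroid in which no leader is indispensable. In particular $\Delta/N$ is best possible. Regret of order $1/N$ can be unavoidable even if all leaders are optimistic. Finally, for smooth strongly convex costs, an exact pure Bayesian equilibrium exists if $k$ leaders move the aggregate without constraints and have smoothly distributed private cost shocks of size at least a constant times $k^{-1/2}$.
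\end{abstract}

\section{Introduction}\label{sec:intro}
In many markets and networks, a large number of participants commit to decisions before an operator, or a second group of players, responds to their total. Generators fix positions before a spot market clears, and users choose rates before a network manager allocates capacity. The natural model is a multi-leader multi-follower game. The second stage often has more than one solution, so a very small move by one leader can change the outcome for everyone. This paper asks how close to equilibrium the leaders can come in such a game.

Let $\N=\{1,\dots,N\}$ be the set of leaders. Leader $i$ chooses $x_i$ in a nonempty convex compact set $X_i\subset\R^{m_i}$, and $X=\prod_iX_i$. The followers respond to the aggregate
\[
z=Ax\triangleq\sum_{i\in\N}A_ix_i\in Z\triangleq AX\subset\R^d .
\]
Their set of equilibria is $\Sol(z)\subseteq Y$, where $Y$ is a compact subset of a Euclidean space. We assume only that $\Sol$ has nonempty values and a closed graph. This holds, for example, if $\Sol(z)$ solves a variational inequality with a continuous mapping over a nonempty convex compact set that varies continuously with $z$. Leader $i$ has a continuous objective $\varphi_i:X\times Y\to\R$, and evaluates the second stage by one of the rules
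\begin{equation}\label{eq:rules}
\begin{gathered}
F_i(x,z)=\min_{y\in\Sol(z)}\varphi_i(x,y),\quad
F_i(x,z)=\max_{y\in\Sol(z)}\varphi_i(x,y),\\
F_i(x,z)=\int\varphi_i(x,y)\,\beta_i(dy\mid z).
\end{gathered}
\end{equation}
The first is optimistic and the second pessimistic. In the third, $\beta_i(\cdot\mid z)$ is a given Borel probability kernel carried by $\Sol(z)$; it covers any Borel tie-breaking rule. Different leaders may use different rules. Leader $i$ solves
\[
\mathrm{L}_i(x^{-i}):\qquad \min_{x_i\in X_i}\ f_i(x)\triangleq F_i(x,Ax),
\]
and we denote the resulting game by $\mathcal E$. Each $f_i$ is bounded and Borel. A mixed profile $\nu$ is a product of Borel probability measures $\nu_i$ on $X_i$, and $f_i(\nu)$ denotes expected cost. Followers respond to the realized decisions.

\begin{definition}[Approximate equilibrium]
The \emph{regret} of leader $i$ at $\nu$ is
\[
R_i(\nu)=f_i(\nu)-\inf_{x_i\in X_i}f_i(x_i,\nu^{-i}).
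\]
The profile $\nu$ is an \emph{$\eps$-equilibrium} if $R_i(\nu)\le\eps$ for all $i$.
\end{definition}

Two features of a leader will matter. His \emph{ambiguity} is
\[
\Delta_i=\max\{|\varphi_i(x,y)-\varphi_i(x,y')| : x\in X,\ y,y'\in\Sol(Ax)\}.
\]
His \emph{influence space} is $V_i=A_iL_i$, where $L_i=\operatorname{span}(X_i-X_i)$. It consists of the directions in which he can move the aggregate. We write $V(I)=\sum_{i\in I}V_i$ and $\Delta=\max_i\Delta_i$.

Early existence results for these games substitute a unique follower response into specific market models \cite{sherali,su}. Pang and Fukushima \cite{pf} showed that pure equilibria can be absent from very simple instances. Kulkarni and Shanbhag \cite{ks} allowed multivalued followers. They obtained pure equilibria when the objectives have a quasi-potential, which requires all leaders to bear the same follower-dependent cost. For pessimistic leaders their result also requires a min--max problem to be solvable. In \cite{ks2} they treated potential games by modifying the leaders' constraints.

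Mixed equilibria exist when the $f_i$ are continuous \cite{glicksberg}, for instance under continuous beliefs \cite{salas}. Without continuity they need not exist \cite{sionwolfe,dg}. The general theory of discontinuous games imposes conditions on the discontinuities \cite{reny,bl}, lets the theorem choose the tie-breaking rule \cite{sz}, or admits finitely additive strategies \cite{kps}. Closest to our work are two results on large games. Liu, Oudjane and Wan \cite{low} find pure approximate equilibria of nonconvex aggregative games through the Shapley--Folkman lemma, assuming H\"older continuity in the aggregate. Peretz, Schreiber and Schulte-Geers \cite{pss}, building on \cite{as}, use trembles to find nearly pure $O(N^{-1/3})$-equilibria of anonymous games with a fixed finite action set. That the randomness of others dilutes a player's influence is also a theme of \cite{als,allen}. We know of no earlier $O(1/N)$ guarantee that allows both a continuum of actions and arbitrary discontinuities in the aggregate. Our contributions are the following.

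\noindent{\bf (1) Existence of approximate equilibria:} Every game $\mathcal E$ has a mixed profile with $R_i\le\lambda_i\Delta_i+\eps$, for every $\eps>0$ and every $\lambda$ satisfying cut inequalities that depend only on the influence spaces (Theorem~\ref{thm:main}). Equal influence spaces give regret $\Delta/N+\eps$. No potential is needed, and no convexity of the objectives or of $\Sol(z)$.

\noindent{\bf (2) Sharpness:} If the dependence among the influence spaces is that of a matroid and no leader is indispensable, then no other $\lambda$ works for all games with that dependence (Theorem~\ref{thm:sharp}). The extremal game uses a tie-breaking rule. A second family, with optimistic leaders only, has least regret of order exactly $1/N$ (Theorem~\ref{thm:opt}). In both constructions the dimension of the aggregate grows with $N$.

\noindent{\bf (3) Exact pure equilibria:} Suppose costs depend on the own decision and the aggregate, and are smooth and strongly convex in the former. Then a fringe of $k$ leaders who move the aggregate without constraints, and who have smoothly distributed private cost shocks of size a constant times $k^{-1/2}$, suffices for an exact pure Bayesian equilibrium (Theorem~\ref{thm:pure}). No continuity of the followers' response is needed.

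Section~\ref{sec:examples} gives examples and explains the method. Section~\ref{sec:main} contains the results, and Section~\ref{sec:conc} concludes.

\section{Aggregative followers: examples and background}\label{sec:examples}

\subsection{Examples}
\paragraph{Congestion control} User $i$ sends flow $x_i\in[0,c_i]$, $c_i>0$, along a route with link incidence vector $A_i$. The network manager sees the link loads $z$ and solves an allocation problem with solution set $\Sol(z)$. The user's cost is $h_i(x_i,y)-U_i(x_i)$. In the version of this model in \cite{ks}, every user pays the same charge $h(y)$, and this yields the quasi-potential. Here $h_i$ may be the user's own delay, or his flow times the price of his route.

\paragraph{Bilateral power transactions} Leader $i$ schedules a quantity $x_i\in[0,c_i]$, $c_i>0$, from bus $u_i$ to bus $v_i$, so $A_i=e_{u_i}-e_{v_i}$. The operator sees the net injections $z$, redispatches, and sets prices. If redispatch is a linear program, prices are not unique at degenerate loads, and they typically jump there. A jump helps some leaders and harms others.

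\subsection{A comment on the difficulty}
Mixing cannot be avoided at this level of generality. Let $X_i=[0,1]$, $z=\sum_ix_i$, $\Sol(z)=\{\cos2\pi z\}$, $\varphi_1=y$ and $\varphi_2=-y$. At any pure profile, each of the first two leaders can deviate to a cost of $-1$. Their regrets therefore add up to $2$, however large $N$ is.

Mixing alone does not settle the matter. Adding a small noise to every decision makes the game continuous, but an equilibrium of the noisy game may be far from an equilibrium of $\mathcal E$. By removing his own noise a leader may steer the aggregate to the favorable side of a jump, and gain $\Delta_i$ however small the noise was.

Our method is to let each leader draw the \emph{scale} of his noise at random from widely separated values. If the leaders with larger noise span his influence space, his own noise has almost no effect on the law of the aggregate, and he gains almost nothing by removing it. In any realization at most $d$ leaders enlarge the span of the noisier ones. The distributions of the scales determine how this burden is shared.

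\section{Existence of equilibria}\label{sec:main}
Section~\ref{sec:exist} proves the existence theorem. Sections~\ref{sec:sharp} and~\ref{sec:opt} give the lower bounds, and Section~\ref{sec:pure} treats exact pure equilibria. Section~\ref{sec:revisit} returns to the examples.

\subsection{Existence results for approximate equilibria}\label{sec:exist}
\begin{definition}[Deficiency]
For $I\subseteq\N$, let $\delta(I)$ be the largest $t\ge0$ for which there are leaders $i_1,\dots,i_t$ with
\[
V(I)\subsetneq V(I\cup\{i_1\})\subsetneq\dots\subsetneq V(I\cup\{i_1,\dots,i_t\}).
\]
A vector $\lambda\in\R^N_+$ is \emph{admissible} if it satisfies the cut inequalities
\begin{equation}\label{eq:cut}
\sum_{i\notin I}\lambda_i\ \ge\ \delta(I)\qquad\text{for all }I\subseteq\N .
\end{equation}
\end{definition}

Clearly $\delta(I)\le\dim V(\N)-\dim V(I)\le d$. Moreover,
\begin{equation}\label{eq:step}
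\begin{aligned}
\delta(I)&=\delta(I\cup\{i\})&&\text{if }V_i\subseteq V(I),\\
\delta(I)&\ge\delta(I\cup\{i\})+1&&\text{otherwise.}
\end{aligned}
\end{equation}

\begin{theorem}[Existence]\label{thm:main}
Let $\mathcal E$ be a game as in Section~\ref{sec:intro} and let $\lambda$ be admissible. For every $\eps>0$ there is a mixed profile $\nu$ with
\[
R_i(\nu)\le\lambda_i\Delta_i+\eps\qquad\text{for all }i\in\N .
\]
\end{theorem}

We need two lemmas. The first says that ambiguity bounds the jumps of $f_i$.

\begin{lemma}\label{lem:osc}
For every $\eps>0$ there is $\rho>0$ such that $|f_i(x)-f_i(x')|\le\Delta_i+\eps$ for all $i$ and all $x,x'\in X$ with $\|x-x'\|\le\rho$.
\end{lemma}
\begin{IEEEproof}
Otherwise there are an $i$ and sequences $x^n,\tilde x^n$ with a common limit $x$ such that $f_i(x^n)-f_i(\tilde x^n)>\Delta_i+\eps$. Every rule in \eqref{eq:rules} lies between the first two. Hence there are $y^n\in\Sol(Ax^n)$ and $\tilde y^n\in\Sol(A\tilde x^n)$ with $\varphi_i(x^n,y^n)-\varphi_i(\tilde x^n,\tilde y^n)>\Delta_i+\eps$. Along a subsequence, $y^n$ and $\tilde y^n$ converge to points of $\Sol(Ax)$. This contradicts the definition of $\Delta_i$.
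\end{IEEEproof}

For $\tau\in\R^N$ put $P_i(\tau)=\{j:\tau_j<\tau_i\}$. Call leader $i$ \emph{exposed} at $\tau$ if $V_i\not\subseteq V(P_i(\tau))$. The second lemma distributes exposure by \emph{independent} lotteries, as mixed strategies require. It uses the device, familiar from random utility theory \cite{hs}, of expressing probabilities as derivatives of an expected value.

\begin{lemma}\label{lem:levels}
If $\lambda$ is admissible and $\eps>0$, there are independent, bounded, positive integer random variables $\ell_1,\dots,\ell_N$ such that $\Pr(i\text{ is exposed at }\ell)\le\lambda_i+2\eps$ for all $i$.
\end{lemma}
\begin{IEEEproof}
For $\tau\in\R^N_+$ define
\[
\Lambda(\tau)=\int_0^\infty\delta(\{j:\tau_j\le t\})\,dt .
\]
Since $\delta(\N)=0$, this is finite, and it is Lipschitz in $\tau$. By \eqref{eq:cut},
\[
\Lambda(\tau)\le\int_0^\infty\sum_{j:\tau_j>t}\lambda_j\,dt=\lambda^\top\tau .
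\]
If the coordinates of $\tau$ are distinct, the right derivative of $\Lambda$ in $\tau_i$ equals $\delta(P_i(\tau))-\delta(P_i(\tau)\cup\{i\})$. By \eqref{eq:step}, this is at least the indicator that $i$ is exposed.

Let $\xi$ be uniform on $[0,1]^N$. The continuous function
\[
c\mapsto\Ex\Lambda(c+\xi)-\sum_j(\lambda_j+\eps)c_j
\]
is at most $\sum_j\lambda_j-\eps\sum_jc_j$ on $\R^N_+$. It therefore has a maximizer $c$ there, at which its right partial derivatives are nonpositive. By dominated convergence, $\tau=c+\xi$ satisfies $\Pr(i\text{ is exposed at }\tau)\le\lambda_i+\eps$.

Put $\ell_i=\lceil\tau_i/h\rceil$ with $h=\eps/N^2$. Outside an event of probability at most $N^2h=\eps$, the $\ell_i$ are distinct and ordered as the $\tau_i$ are. The claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps'>0$. Take $\rho$ and $\ell$ from the two lemmas, applied with $\eps'$. Let $U_j$ be uniform on $X_j$ with respect to Lebesgue measure on its affine hull, with all the $U_j$ and $\ell_j$ independent. Let $D=\operatorname{diam}X$, and let $s\in(0,1)$ satisfy $sD\le\rho$. Define the random perturbation
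\[
T_j(x_j)=(1-s^{\ell_j})x_j+s^{\ell_j}U_j\in X_j ,
\]
and write $T(x)=(T_j(x_j))_j$. Then $\|T(x)-x\|\le sD$.

\emph{Step 1: a continuous game.} Put $g_i(x)=\Ex f_i(T(x))$. Given $\ell$, the vector $T(x)$ has a density on the affine hull of $X$, and a change in $x$ translates that density. Translation is continuous in $L^1$ and $f_i$ is bounded, so $g_i$ is continuous. A game with continuous costs on compact metric strategy sets has a mixed equilibrium \cite{glicksberg}. Let $\bar\nu$ be one for the costs $g_i$. Let $\nu_j$ be the law of $T_j(x_j)$ when $x_j$ is drawn from $\bar\nu_j$, independently of everything else.

\emph{Step 2: the cost of one's own noise.} Fix $i$ and $x\in X$. Let $T^i(x)$ be $T(x)$ with its $i$th component replaced by $x_i$. We bound $\Ex[f_i(T(x))-f_i(T^i(x))\mid\ell]$. If $i$ is exposed at $\ell$, Lemma~\ref{lem:osc} gives the bound $\Delta_i+\eps'$.

Suppose $i$ is not exposed. Put $P=P_i(\ell)$, and condition also on $(U_j)_{j\notin P}$. Then
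\[
AT^i(x)=w+\sum_{j\in P}s^{\ell_j}A_jU_j,\qquad AT(x)=AT^i(x)+v,
\]
where $w$ and $v=s^{\ell_i}A_i(U_i-x_i)$ are now constants, and $v\in V_i\subseteq V(P)$. For each of the finitely many sets $P$, fix a linear right inverse of the map $(u_j)\mapsto\sum_{j\in P}A_ju_j$ from $\prod_{j\in P}L_j$ onto $V(P)$. This gives
\[
v=\sum_{j\in P}A_ju_j,\qquad u_j\in L_j,\quad \|u_j\|\le Cs^{\ell_i},
\]
with $C$ depending only on the $A_j$ and $X_j$. Hence
\[
AT(x)=w+\sum_{j\in P}s^{\ell_j}A_j(U_j+s^{-\ell_j}u_j).
\]
Since $\ell_j<\ell_i$ for $j\in P$, we have $\|s^{-\ell_j}u_j\|\le Cs$.

Let $\gamma(r)$ be the supremum, over $j$ and over $u\in L_j$ with $\|u\|\le r$, of the total variation distance between $U_j+u$ and $U_j$. Then $\gamma(r)\to0$ as $r\to0$. The conditional laws of $AT(x)$ and $AT^i(x)$ are within total variation distance $N\gamma(Cs)$ of each other.

Let $M$ bound all $|\varphi_j|$, and let $\omega$ be a common modulus of continuity of the $\varphi_j$. Under each rule in \eqref{eq:rules},
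\[
|F_i(x',z)-F_i(x,z)|\le\omega(\|x'-x\|).
\]
Thus $f_i(T(x))$ and $f_i(T^i(x))$ are within $\omega(sD)$ of $F_i(x,AT(x))$ and $F_i(x,AT^i(x))$, respectively. So when $i$ is not exposed, the conditional expectation is at most
\[
e(s)\triangleq2\omega(sD)+2MN\gamma(Cs).
\]
Averaging over $\ell$ gives, for every $x\in X$,
\begin{equation}\label{eq:key}
g_i(x)\le\Ex f_i(T^i(x))+(\lambda_i+2\eps')(\Delta_i+\eps')+e(s).
\end{equation}

\emph{Step 3: regret.} For any $x_i\in X_i$, integrate \eqref{eq:key} against $\bar\nu^{-i}$. Since $\bar\nu$ is an equilibrium,
\begin{align*}
f_i(\nu)&=g_i(\bar\nu)\le g_i(x_i,\bar\nu^{-i})\\
&\le f_i(x_i,\nu^{-i})+(\lambda_i+2\eps')(\Delta_i+\eps')+e(s).
\end{align*}
As $e(s)\to0$ when $s\to0$, it suffices to choose $\eps'$ and then $s$ small enough.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
For every $\eps>0$ the following hold.
\begin{enumerate}
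\item[(i)] $\mathcal E$ has an $(\eps^*+\eps)$-equilibrium, where
\begin{equation}\label{eq:star}
\eps^*=\max_{I:\,\delta(I)>0}\ \frac{\delta(I)}{\sum_{i\notin I}\Delta_i^{-1}},
\end{equation}
with $0^{-1}=\infty$ and $\max\emptyset=0$. If all $V_i$ are equal, then $\eps^*\le(\sum_i\Delta_i^{-1})^{-1}\le\Delta/N$.
\item[(ii)] If each nonzero $V_i$ is the influence space of at least $k$ leaders, then $\mathcal E$ has a $(\Delta/k+\eps)$-equilibrium.
\item[(iii)] There is a profile whose total regret is at most $d\Delta+\eps$, and at which all but at most $d$ leaders have regret at most $\eps$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (i), take $\lambda_i=\eps^*/\Delta_i$ if $\Delta_i>0$, and $\lambda_i=d$ otherwise. If all $V_i$ are equal, then $\delta(\emptyset)\le1$ and $\delta(I)=0$ for $I\ne\emptyset$.

For (ii), take $\lambda_i=1/k$. The number of distinct influence spaces not contained in $V(I)$ is at least $\delta(I)$, and each belongs to at least $k$ leaders outside $I$.

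For (iii), take
\[
\lambda_i=\dim V(\{1,\dots,i\})-\dim V(\{1,\dots,i-1\}).
\]
These nonnegative integers sum to $\dim V(\N)\le d$, and $\sum_{i\in I}\lambda_i\le\dim V(I)$. Hence \eqref{eq:cut} holds. Apply the theorem with $\eps/N$.
\end{IEEEproof}

The bound $(\sum_i\Delta_i^{-1})^{-1}$ is no larger than the \emph{smallest} ambiguity. Thus leaders with little at stake bring the game close to equilibrium even when others have a great deal at stake.

\subsection{Sharpness of the cut inequalities}\label{sec:sharp}
Call $B\subseteq\N$ \emph{spanning} if $V(B)=V(\N)$. Call leader $i$ \emph{indispensable} if $\N\setminus\{i\}$ is not spanning. Let $\delta_0(I)$ be the least number of leaders that must be added to $I$ to make it spanning, so that $\delta_0\le\delta$.

We call the family $(V_i)$ \emph{matroidal} if $\delta_0=\delta$. This holds if all the $V_i$ are equal, and also if each has dimension at most one. In the matroidal case $\delta(\emptyset)-\delta$ is the rank function of a matroid, and \eqref{eq:cut} says that $\lambda$ dominates a point of its base polytope \cite{edmonds}. We will not need this description.

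Two families have the same \emph{pattern} if they satisfy the same relations $V_i\subseteq V(I)$. The functions $\delta$ and $\delta_0$ depend only on the pattern.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $V_1,\dots,V_N\subseteq\R^d$ be subspaces, not all zero, with no indispensable leader. Let $\Delta_1,\dots,\Delta_N>0$. There is a game with these ambiguities, whose influence spaces lie in $\R^{dN}$ and have the same pattern, such that every mixed profile satisfies
\begin{equation}\label{eq:lower}
\sum_{i\notin I}\frac{R_i(\nu)}{\Delta_i}\ \ge\ \delta_0(I)\qquad\text{for all }I\subseteq\N .
\end{equation}
The game has one follower, whose problem is convex and has a unique solution for almost every aggregate. All leaders use the same tie-breaking rule.

Consequently, if the family is matroidal, the conclusion of Theorem~\ref{thm:main} holds for all games with its pattern if and only if $\lambda$ is admissible, and \eqref{eq:star} cannot be lowered.
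\end{theorem}
\begin{IEEEproof}
The follower will charge a spanning set of leaders, chosen so that any one leader can avoid the charge by making a very small move.

\emph{Step 1: strategy sets.} Let $\mathcal V=\{V(I):I\subseteq\N\}$. For $E\in\mathcal V$, let $\Pi_E$ be the orthogonal projection onto $E^\perp$. A real vector space is not a finite union of proper subspaces. So we can choose $v_i\in V_i$ with $\Pi_Ev_i\neq0$ whenever $E\in\mathcal V$ and $V_i\not\subseteq E$. Let $a>0$ be the least of these norms $\|\Pi_Ev_i\|$, and put $\eta=a/(4N)$.

Write vectors in $\R^{dN}$ as $N$ blocks $u=(u^1,\dots,u^N)$. Let $\hat v_i$ have $v_i$ in block $i$ and zeros elsewhere. Put
\[
X_i=\{tu: t\in[0,1],\ u\in(V_i)^N,\ \max_k\|u^k-\hat v_i^k\|\le\eta\},
\]
and let $z=\sum_ix_i$. The set $X_i$ is convex and compact. Its influence space is $(V_i)^N$, so the pattern is preserved.

Fix representations $x_i=t_iu_i$. For $E\in\mathcal V$ with $E\ne V(\N)$, and for $k$ with $V_k\not\subseteq E$, define
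\[
q_k=\frac{\|\Pi_Ez^k\|}{\|\Pi_Ev_k\|},\qquad t^*=\max\{t_i:V_i\not\subseteq E\}.
\]
The score $q_k$ depends only on $E$ and $z$. Leaders with $V_i\subseteq E$ contribute nothing to $\Pi_Ez^k$. Hence
\[
\|\Pi_Ez^k-t_k\Pi_Ev_k\|\le N\eta t^*,
\]
and so $|q_k-t_k|\le t^*/4$. It follows that
\begin{equation}\label{eq:score}
\text{every $k$ of maximal score has }t_k\ge t^*/2 .
\end{equation}

\emph{Step 2: the charged set.} Given $z\in Z$, start with $B=\emptyset$, and let $E$ always denote the current $V(B)$.
\begin{enumerate}
\item[(a)] While $\Pi_Ez^k\ne0$ for at least two indices $k$, add to $B$ the leader of maximal score among those with $V_k\not\subseteq E$. Break ties by index.
\item[(b)] If exactly one index $k$ now has $\Pi_Ez^k\neq0$, call leader $k$ \emph{excused}.
\item[(c)] Go through the leaders who are not excused in order, and add to $B$ each one with $V_k\not\subseteq E$.
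\end{enumerate}
Each addition enlarges $E$, so the procedure ends. Its output $B(z)$ is spanning, because at most one leader is excused and he is not indispensable.

\emph{Step 3: each leader can escape.} Fix $j$ and $x^{-j}$, and let $x_j=t\hat v_j$. We claim that $j\notin B(z)$ for all sufficiently small $t>0$. For such $t$ we have:
\begin{itemize}
\item $2t<t_i$ for every $i\ne j$ with $t_i>0$;
\item $\Pi_Ez^j\neq0$ for every $E\in\mathcal V$ with $V_j\not\subseteq E$, since each such $E$ excludes at most one value of $t$.
\end{itemize}
Consider an iteration of (a) in which $V_j\not\subseteq E$. Some block $k\ne j$ has $\Pi_Ez^k\ne0$, and $x_j$ is zero in that block. So some $i\neq j$ has $V_i\not\subseteq E$ and $t_i>0$. Then $t^*>2t$, and by \eqref{eq:score} leader $j$ is not chosen. When (a) ends, either $V_j\subseteq E$, or $\Pi_Ez^j\neq0$ and $j$ is excused. In neither case is $j$ added in (c). This proves the claim.

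\emph{Step 4: the game.} Let $\mathcal D$ be the closed set of points of $Z$ at which $B(\cdot)$ is not locally constant. The map $B(\cdot)$ has nonempty values, so by Step 3 it is not constant. Since $Z$ is connected, $\mathcal D\ne\emptyset$. Since $B(\cdot)$ is semialgebraic and takes finitely many values, $\mathcal D$ is a null subset of $Z$. The follower solves
\[
\min_{y\in[0,1]^N}\ \operatorname{dist}(z,\mathcal D)\,\|y-\mathbf 1_{B(z)}\|^2 .
\]
This objective and its gradient in $y$ are jointly continuous. We have $\Sol(z)=\{\mathbf 1_{B(z)}\}$ off $\mathcal D$, and $\Sol(z)=[0,1]^N$ on $\mathcal D$. Let $\varphi_i=\Delta_iy_i$, and let ties be broken by $y=\mathbf 1_{B(z)}$. The ambiguity of leader $i$ is then $\Delta_i$.

By Step 3 and dominated convergence, $\inf_{x_j}f_j(x_j,\nu^{-j})=0$ for every $\nu$. Therefore $R_j(\nu)=\Delta_j\Pr(j\in B(z))$. As $B(z)$ is spanning, $|B(z)\setminus I|\ge\delta_0(I)$. Taking expectations proves \eqref{eq:lower}.

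Now let $\delta_0=\delta$. If $R_i\le\lambda_i\Delta_i+\eps$ can be achieved in this game for every $\eps>0$, then \eqref{eq:lower} gives \eqref{eq:cut}. Applying \eqref{eq:lower} to a maximizer $I$ in \eqref{eq:star} gives $\max_iR_i(\nu)\ge\eps^*$ for every $\nu$.
\end{IEEEproof}

In particular, for every $N\ge2$ there is a game with equal influence spaces in which every mixed profile leaves some leader a regret of at least $\Delta/N$.

\subsection{Optimistic formulation}\label{sec:opt}
The preceding game depends on its tie-breaking rule. Optimistic leaders have lower semicontinuous costs, and one might hope that sufficiently many of them always have $\eps$-equilibria for every $\eps$. This is not so.

\begin{theorem}\label{thm:opt}
For every $N\ge5$ there is a game with $N$ optimistic leaders, $d=N-1$, $\Delta\le3$, and one follower solving a linear program, with the following properties. Every mixed profile has total regret greater than $10^{-3}$, so there is no $\frac1{1000N}$-equilibrium. For every $\eps>0$, there is a $(\frac4{N-4}+\eps)$-equilibrium.
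\end{theorem}
\begin{IEEEproof}
Put $n=N-4$ and $\eta=1/(10n)$. The leaders are $0,1,2,3$ and a set $\M$ of $n$ others. The coordinates of $z$ are indexed by $\{1,2,3\}\cup\M$. Leader $0$ chooses $a\in[0,1]$, and leader $i\in\{1,2,3\}$ chooses $x_i\in[0,1]$. Leader $k\in\M$ chooses $u^k$ in
\[
\{u\in\R_+^{n+3}:u_k\le1,\ u_l\le\eta u_k\text{ for }l\ne k\}.
\]
The aggregate is $z=\sum_{i=1}^3x_ie_i+\sum_{k\in\M}u^k$. Write $z_\M=\sum_{k\in\M}z_k$. For $\{i,j,l\}=\{1,2,3\}$ and $k\in\M$, define
\begin{align*}
g_i^+&=z_i-\tfrac34\max(z_j,z_l),\qquad g_i^0=z_i,\\
g_i^-&=\tfrac14\min(z_j,z_l)-z_i,\\
g_k&=z_k-\tfrac1{4n}\bigl(\min(z_1,z_2,z_3)+z_\M\bigr).
\end{align*}
The follower has one variable in $[0,1]$ for each of these functions, and maximizes $g(z)^\top y$. The leaders' objectives are
\begin{align*}
\varphi_i&=y_i^++y_i^-+2a(1-x_i),\qquad \varphi_k=y_k,\\
\varphi_0&=a\Bigl(\tfrac1{20}-\sum_{i=1}^3(1-y_i^0)\Bigr).
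\end{align*}
All are nondecreasing in $y$. So an optimistic leader takes each coordinate of $y$ to be the indicator that the corresponding $g$ is positive. Also $\Delta\le3$, and $\Delta_k\le1$ for $k\in\M$.

Each leader in $\M$ has the whole space as influence space. Hence $\delta(I)=0$ if $I$ meets $\M$, and $\delta(I)\le4$ otherwise. The vector equal to $4/n$ on $\M$ and $0$ elsewhere is admissible, which gives the upper bound.

For the lower bound, suppose that $\nu$ has total regret $R\le10^{-3}$. Put $p=\Ex a$, $\pi_i=\nu_i(\{0\})$, and $\pi=\pi_1+\pi_2+\pi_3$.

\emph{Step 1: the leaders in $\M$ rarely interfere.} Let $T=\sum_{k\in\M}u^k_k$. Then $T\le z_\M$, and $x_i\le z_i\le x_i+\eta T$ for $i=1,2,3$. If $k\in\M$ plays $0$, then $z_k\le\eta z_\M$ and he pays nothing. Hence $R_k=\Pr(g_k>0)$.

If $T>\min_ix_i$, then $\min(z_1,z_2,z_3)<2z_\M$. In that case $g_k>0$ for a leader $k\in\M$ with the largest $z_k$. Therefore
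\begin{equation}\label{eq:rare}
\Pr(T>\min_ix_i)\le R .
\end{equation}
The event $G_i=\{T\le\min(x_j,x_l)\}$ does not involve $x_i$, and has probability at least $1-R$. On $G_i$, whatever leader $i$ plays,
\begin{gather*}
x_j\le z_j\le1.1x_j,\qquad x_l\le z_l\le1.1x_l,\\
x_i\le z_i\le x_i+0.1\min(x_j,x_l).
\end{gather*}

\emph{Step 2: two deviations.} Let $c_i=\inf_{x_i}f_i(x_i,\nu^{-i})$ for $i=1,2,3$. At most one of $g_i^+,g_i^-$ is positive, so playing $1$ shows that $c_i\le1$.

Let $m$ be a median of $\frac12(\nu_j+\nu_l)$. Then $\Pr(x_j<m)+\Pr(x_l<m)\le1$, so by independence $\Pr(\max(x_j,x_l)<m)\le\frac14$. Likewise $\Pr(\min(x_j,x_l)>m)\le\frac14$. Outside these two events and on $G_i$, playing $m/2$ gives $g_i^+\le0$ and $g_i^-\le0$. Thus
\begin{equation}\label{eq:median}
c_i\le\tfrac12+R+2p .
\end{equation}

\emph{Step 3: $\pi$ and $p$ are small.} Playing $0$ gives $g_i^->0$ on $G_i\cap\{\min(x_j,x_l)>0\}$. So it costs at least $\max(0,1-\pi-R)+2p$. Comparing with the two bounds on $c_i$ and summing over $i$ gives
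\begin{equation}\label{eq:zero}
R\ge\pi\max\{\tfrac12-\pi-2R,\ 2p-1\}.
\end{equation}
Leader $0$ pays $p(\frac1{20}-\zeta)$, where $\zeta=\sum_{i=1}^3\Pr(z_i=0)$. By \eqref{eq:rare}, $\pi-3R\le\zeta\le\pi$.

If $\pi\ge\frac15$, then $\zeta-\frac1{20}\ge\frac1{10}$. The bound on the regret of leader $0$ forces $p\ge1-10R$, which contradicts \eqref{eq:zero}. So $\pi<\frac15$, and \eqref{eq:zero} gives $\pi\le4R$. Then $\frac1{20}-\zeta\ge\frac1{25}$, so $p\le25R$. By \eqref{eq:median}, $c_i\le0.551$.

\emph{Step 4: the highest leader wants to move down.} Let $Q_i=\max\{t:\nu_i([t,1])\ge0.1\}$. Then $\nu_i((Q_i,1])\le0.1$, and $Q_i>0$ because $\pi_i\le4R$. Choose $i\in\{1,2,3\}$ with the largest $Q_i$. With probability at least $0.81-R$, the event $G_i$ occurs and $\max(x_j,x_l)\le Q_i$. In that case every $x_i\ge Q_i$ gives $g_i^+\ge Q_i-0.825Q_i>0$. So every such action costs at least $0.809$, and
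\[
R_i\ge0.1\,(0.809-0.551)>R .
\]
This is a contradiction.
\end{IEEEproof}

\subsection{Exact pure equilibria}\label{sec:pure}
So far the noise has been supplied at some cost to the leaders. Following Harsanyi's idea \cite{harsanyi}, we now let it arise from privately known costs. The equilibrium is then exact and pure. Large numbers and private values play a similar role for double auctions in \cite{fms}; here no structure is imposed on the followers.

In this subsection the cost of leader $i$ is a Borel function $F_i(x_i,z)$ on $\R^{m_i}\times\R^d$. A set $\K$ of $k$ leaders forms a \emph{fringe}. Each $i\in\K$ privately observes a shock $\theta_i$ and pays $F_i(x_i,z)+\sigma\theta_i^\top x_i$, where $0<\sigma\le1$. The other leaders have no private information. The Fisher information of a density $q$ on $\R^d$ is $J(q)=4\int\|\nabla\sqrt q\|^2$ if $\sqrt q\in H^1(\R^d)$, and $\infty$ otherwise. For constants $0<\mu\le H$, $H\ge1$, and $\bar m\ge\max_im_i$, we assume the following.
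\begin{enumerate}
\item[(A1)] For all $i$ and almost every $z$, $F_i(\cdot,z)$ is $C^3$ and $\mu I\preceq\nabla^2_{x_i}F_i\preceq HI$. Its third derivatives, and its value and gradient at $0$, are bounded by $H$.
\item[(A2)] For $i\in\K$, $X_i=\R^d$ and $A_i=I$. The $\theta_i$ are independent, with densities $\rho_i$ supported in the unit ball and $J(\rho_i)\le H$.
\item[(A3)] For $i\notin\K$, $X_i$ is a nonempty convex compact subset of the ball of radius $H$, and $\|A_i\|\le H$.
\end{enumerate}
No continuity in $z$ is assumed. Suppose that $\varphi_i(x_i,y)$ satisfies the bounds of (A1) uniformly in $y$. Then (A1) holds under every tie-breaking rule or belief. It holds for optimistic and pessimistic leaders if $\Sol$ is single-valued almost everywhere, or if $\varphi_i$ is a function of $x_i$ plus a function of $y$.

\begin{theorem}[Exact pure equilibria]\label{thm:pure}
There is a constant $C=C(\mu,H,\bar m)$ such that, under (A1)--(A3), the game has a pure Bayesian equilibrium whenever $k\sigma^2\ge C$. In it every leader, of every type, plays his unique global best response.
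\end{theorem}

The constant does not depend on the followers or on the number of leaders outside the fringe. The proof uses standard properties of $J$: it is convex, $\|\nabla q\|_{L^1}\le\sqrt{J(q)}$, and it satisfies the Blachman--Stam inequality \cite{dct}
\begin{equation}\label{eq:stam}
J(q_1*\dots*q_n)\le n^{-2}\sum_jJ(q_j).
\end{equation}

\begin{IEEEproof}
The constants $r,C_1,C_2$ below depend only on $\mu,H,\bar m$. Choose $r\ge H+1$ such that $\mu t^2/2-(H+1)t>2H$ for all $t\ge r-1$. For a number $J^*\ge H$ to be fixed later, let $\Q$ be the set of densities supported in the closed ball of radius $r$ with $J\le J^*$. This set is convex and contains the $\rho_i$. It is compact in $L^1$, by Rellich's theorem applied to $\sqrt q$ and weak lower semicontinuity of the $H^1$ seminorm. We construct a best-response map on $\Q^\K\times\prod_{i\notin\K}X_i$.

\emph{Step 1: expected costs are strongly convex.} Fix a point of this product, and a leader $i$. The sum $\sum_{j\ne i}A_jx_j$ has a density $p_i$, which is a translate of a convolution of at least $k-1$ members of $\Q$. We will have $k\ge6$, so these can be split into three groups of size at least $k/6$. By \eqref{eq:stam}, the convolution of each group has Fisher information at most
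\[
\kappa^2\triangleq6J^*/k .
\]
Placing at most one derivative on each group shows that every partial derivative of $p_i$ of order $n\le3$ has $L^1$ norm at most $\kappa^n$.

Apart from his shock, the expected cost of leader $i$ is
\[
\psi_i(x_i)=\int F_i(x_i,z)\,p_i(z-A_ix_i)\,dz .
\]
On the ball $\|x_i\|\le r$, the function $F_i$ and its first three derivatives in $x_i$ are bounded uniformly in almost every $z$. By Leibniz's rule, dominated convergence, and continuity of translation in $L^1$, the function $\psi_i$ is $C^3$ on the open ball. If $\kappa\le1$, its third derivatives are bounded there by a constant $C_1$, and
\[
\Bigl\|\nabla^2\psi_i(x_i)-\int\nabla^2_{x_i}F_i(x_i,z)\,p_i(z-A_ix_i)\,dz\Bigr\|\le C_1\kappa ,
\]
because all remaining terms contain a derivative of $p_i$. Suppose from now on that
\begin{equation}\label{eq:kappa}
\kappa\le\min\{1,\mu/(2C_1)\}.
\end{equation}
Then $\frac\mu2I\preceq\nabla^2\psi_i\preceq2HI$ on the ball. In particular each leader outside $\K$ has a unique best response.

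\emph{Step 2: best responses of the fringe are dispersed.} Let $i\in\K$ and $\|\theta\|\le1$. By (A1) and the choice of $r$,
\[
\psi_i(x_i)+\sigma\theta^\top x_i>H\ge\psi_i(0)\qquad\text{if }\|x_i\|\ge r-1 .
\]
So there is a unique global best response $b_i(\theta)$. It has norm less than $r-1$ and solves $\nabla\psi_i(b_i(\theta))=-\sigma\theta$.

The map $\Phi=-\nabla\psi_i/\sigma$ is a $C^2$ diffeomorphism of the open ball of radius $r$ onto a neighborhood of the closed unit ball. Hence $b_i(\theta_i)$ has the density $q_i'=(\rho_i\circ\Phi)\,|\det D\Phi|$, supported in the ball of radius $r-1$. By the chain and product rules in $H^1$, and a change of variables,
\begin{align*}
J(q_i')&\le2(2H/\sigma)^2J(\rho_i)+2\sup\|\nabla\log\det\nabla^2\psi_i\|^2\\
&\le C_2/\sigma^2 .
\end{align*}
The last step uses Step 1 and $\sigma\le1$. We may take $C_2\ge H$. Neither $C_1$ nor $C_2$ depends on $J^*$, so we can now set $J^*=C_2/\sigma^2$. Then $q_i'\in\Q$. Both \eqref{eq:kappa} and $k\ge6$ hold if
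\[
k\sigma^2\ge C\triangleq6C_2\max\{1,4C_1^2/\mu^2\}.
\]

\emph{Step 3: fixed point.} Best responses thus define a self-map of the convex compact set $\Q^\K\times\prod_{i\notin\K}X_i$. Along a convergent sequence in this set, each $p_i$ converges in $L^1$, so $\psi_i$ converges uniformly on the ball. The unique minimizers therefore converge, for each $\theta$. So the laws $q_i'$ converge weakly, and also in $L^1$ because $\Q$ is compact. The map is continuous, and Schauder's theorem gives a fixed point. The associated best responses form the required equilibrium.
\end{IEEEproof}

\begin{remark}
The theorem also applies to the game without private information. Let $k\ge C$ and $\sigma^2=C/k$, and regard $b_i(\theta_i)$ as a mixed strategy. Every leader outside the fringe plays an exact pure best response. For $i\in\K$, strong convexity gives $\|b_i(\theta)-b_i(0)\|\le2\sigma/\mu$, and optimality of $b_i(\theta)$ gives
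\[
\psi_i(b_i(\theta))-\psi_i(b_i(0))\le2\sigma^2/\mu .
\]
So the fringe randomizes only within $O(k^{-1/2})$ of its best responses, and every action it uses is $O(1/k)$-optimal.
\end{remark}

\subsection{Revisiting the examples}\label{sec:revisit}
Assume in both examples that the objectives are continuous and that $\Sol$ meets the standing assumptions of Section~\ref{sec:intro}.

In the congestion game, $V_i$ is the line spanned by the route of user $i$. If every route in use carries at least $k$ users, Corollary~\ref{cor:main}(ii) gives a $(\Delta/k+\eps)$-equilibrium. This holds for any charges $h_i$, and for any mixture of optimistic and pessimistic users.

For power transactions, form the multigraph whose vertices are the buses and whose edges are the leaders, and suppose it is $k$-edge-connected. If the edges in $I$ split the buses into $c\ge2$ components, then $\delta(I)=c-1$, and at least $kc/2$ edges lie outside $I$. Hence $\lambda_i=2/k$ is admissible, and a $(2\Delta/k+\eps)$-equilibrium exists. No two leaders need trade between the same buses, and the bound does not depend on the number of buses.

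\section{Conclusions}\label{sec:conc}
When followers respond to a linear aggregate, the regret caused by their multiple equilibria can be divided among the leaders. A system of cut inequalities describes divisions that can always be achieved in mixed strategies, up to an arbitrarily small error. It is exact for matroidal patterns without indispensable leaders. With equal influence spaces the worst case is $\Delta/N$. For smooth strongly convex costs, a large enough unconstrained fringe with small private cost shocks yields an exact pure equilibrium. These results complement those of \cite{ks}, which give pure equilibria without an aggregate but require a quasi-potential.

Our lower bounds use aggregates whose dimension grows with $N$, and we have not determined the best rate in a fixed dimension. We also do not know the best constant when all leaders are optimistic, or the best rate when all are pessimistic.

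\end{document}
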